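\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\large\bf SHARP DIAGONAL DOMINANCE THRESHOLDS FOR LASSO AND\\[2pt]
ADAPTIVE LASSO ESTIMATION OF AN INVERSE COVARIANCE MATRIX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\small
\noindent{\it Abstract:} In a Gaussian graphical model of fixed dimension, the adaptive LASSO tuned by BIC selects the true graph when its weights come from a consistent pilot estimator (Gao, Pu, Wu and Xu, 2009). We determine how far this requirement can be weakened over the inverse covariance matrices in which each diagonal entry is at least $\tau>1$ times the absolute sum of the rest of its row. We compute exactly the supremum of the irrepresentable constant over this class. It is below one if and only if $\tau>1+\sqrt2$, and finite if and only if $\tau>4^{1/5}$. For fixed models, this gives the critical pilot error, relative to the smallest nonzero entry, that BIC tolerates throughout the class. The critical error is zero for $\tau\le4^{1/5}$. The ordinary LASSO with BIC is consistent throughout the class for $\tau>1+\sqrt2$, but not for $\tau<1+\sqrt2$. In growing dimension $p$, suppose that the diagonal is bounded above and below, the smallest nonzero entry has size $\kappa$, and the pilot is the inverse sample covariance. For $\tau>4^{1/5}$, the adaptive LASSO path contains the true graph with high probability after $p+O(\kappa^{-2}\log p)$ observations. For $\tau<4^{1/5}$, we construct well-conditioned models with $p\le1/\kappa$ on which every tuning parameter fails at a sample size of at least $\kappa^{-2-\eta}$, for some $\eta>0$.

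\vspace{6pt}
\noindent{\it Key words and phrases:} Adaptive LASSO; BIC; Diagonal dominance; Gaussian graphical model; Irrepresentable condition; Lower bound; Maximum principle
\end{quotation}

\section{Introduction}

A Gaussian graphical model describes a random vector $X\sim N_p(0,\Sigma)$ through the zero pattern of $C=\Sigma^{-1}=(c_{ij})$. The true graph $G_T$ joins $i$ and $j$ when $c_{ij}\ne0$, that is, when the two coordinates are dependent given the others. We study the recovery of $G_T$ over the class $\cD(\tau)$, $\tau>1$, of symmetric matrices of any dimension with positive diagonal and
\[
c_{ii}\ge\tau\sum_{j\ne i}|c_{ij}|\quad\text{for every } i.
\]
These matrices are positive definite, and every graph and sign pattern occurs among them. The simulation design of Li and Gui (2006), as used in Model 3 of Gao, Pu, Wu and Xu (2009), has $\tau=2$.

Yuan and Lin (2007) and Friedman, Hastie and Tibshirani (2008) estimated $C$ by adding a LASSO penalty to the likelihood. Fan, Feng and Wu (2009) used instead the SCAD penalty and the adaptive LASSO of Zou (2006), whose weights $|\tilde c_{ij}|^{-\gamma}$ come from a pilot estimator $\tilde C$. Gao et al.\ (2009) showed that, for fixed $p$, the Bayesian information criterion (BIC) tunes both methods consistently; see also Lian (2009). Their adaptive LASSO theorem allows any $\gamma>0$ and any rate of consistency of the pilot. They concluded from simulations that the ordinary LASSO with BIC is not consistent in general. Foygel and Drton (2010) and Gao, Pu, Wu and Xu (2012) later modified BIC to allow growing $p$.

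As in regression (Zhao and Yu, 2006; Zou, 2006), selection by a weighted LASSO is governed by an irrepresentable constant, denoted below by $\rho(C)$. Meinshausen (2008) gave a four-variable model on which the graphical LASSO is inconsistent, and Hein\"avaara, Lepp\"a-aho, Corander and Honkela (2016) gave further examples. Ravikumar, Wainwright, Raskutti and Yu (2011) proved high-dimensional consistency assuming that $\rho(C)<1$, and evaluated this assumption on a diamond and a star. Their sample size also depends on the row-sum norm of an inverse information matrix. That norm remains in the analysis of nonconvex penalties by Loh and Wainwright (2017). In regression, Huang, Ma and Zhang (2008) allowed the pilot to converge to a proxy for the true coefficients. Methods not based on the penalized likelihood can avoid irrepresentability (Cai, Liu and Luo, 2011), and Kelner, Koehler, Meka and Moitra (2020) gave such methods for a class containing every $\cD(\tau)$. We know of no earlier determination of the range of $\tau$ in which the assumptions of the penalized likelihood theory hold automatically.

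In this article we prove that the supremum of $\rho(C)$ over $\cD(\tau)$ is
\begin{equation}\label{mu}
\mu(\tau)=
\begin{cases}
(2\tau+1)/\tau^2, & \tau>1+\sqrt2,\\[4pt]
\displaystyle\max_{m=2,3,\dots}\ \frac{m\tau}{\tau^m-m+1}, & \tau_*<\tau\le1+\sqrt2,\\[8pt]
\infty, & 1<\tau\le\tau_*,
\end{cases}
\qquad \tau_*=4^{1/5}\approx1.32.
\end{equation}
This shows how far the theorem of Gao et al.\ (2009) can be improved on $\cD(\tau)$. Let $\kappa$ be the smallest absolute value of a nonzero entry of $C$. For fixed $C$, the pilot need not be consistent: an entrywise error of $\delta\kappa$ is harmless if $\delta<1/\{1+\mu(\tau)^{1/\gamma}\}$. For every $\delta$ above this value we construct a counterexample. The constant $\tau_*$ is also a threshold in growing dimension, with the inverse sample covariance as pilot and the diagonal of $C$ bounded above and below. Above $\tau_*$, some tuning parameter succeeds with $p+O(\kappa^{-2}\log p)$ observations. Below $\tau_*$, every tuning parameter can fail with polynomially more.

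The upper bound in (\ref{mu}) comes from stopping two independent Markov chains along a random staircase. It combines two-parameter stopping domains (Cairoli and Walsh, 1978) with the staircase formula for monomial ideals in two variables (Miller and Sturmfels, 2005, Chapter 3). The number $4^{1/5}$ enters as $\max_m(m-1)^{1/m}$. The same maximum appears in extremal bounds for M\"obius functions and Betti numbers (Ziegler, 1991; Adamaszek, 2014).

Section 2.1 sets up the estimator and its linearization, and Section 2.2 proves (\ref{mu}). Section 2.3 treats BIC in fixed dimension and Section 2.4 treats growing dimension. Section 3 gives numerical values and two small examples.

\setcounter{section}{2}\setcounter{equation}{0}\setcounter{thm}{0}
\subsection{Weighted Penalized Likelihood and Its Linearization}

Let $X_1,\dots,X_n$ be a sample from $N_p(0,\Sigma)$ and put $A=n^{-1}\sum_kX_kX_k'$. A prime denotes the transpose, without conjugation for complex matrices. We write $\|\cdot\|$ for the largest absolute entry, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The constant $K$ may change from line to line.

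Given symmetric weights $w_{ij}\ge0$, the estimator $\hat C_\lambda$ minimizes the strictly convex function
\[
Q(\Theta)=-\log\det\Theta+\tr(\Theta A)+\lambda\sum_{i\ne j}w_{ij}|\theta_{ij}|
\]
over positive definite $\Theta$. An infinite weight forces a zero. The LASSO has $w_{ij}=1$, and the adaptive LASSO has $w_{ij}=|\tilde c_{ij}|^{-\gamma}$. A positive definite $\Theta$ is the minimizer if and only if $W=\Theta^{-1}$ has the same diagonal as $A$ and, for $i\ne j$,
\begin{equation}\label{kkt}
W_{ij}-A_{ij}=\lambda w_{ij}\sign(\theta_{ij})\ \text{ if }\theta_{ij}\ne0,
\qquad |W_{ij}-A_{ij}|\le\lambda w_{ij}\ \text{ if }\theta_{ij}=0.
\end{equation}
Let $G_\lambda$ be the graph of $\hat C_\lambda$ and $e_\lambda$ its number of edges. As in Gao et al.\ (2009),
\[
BIC_\lambda=-\log\det\hat C_\lambda+\tr(\hat C_\lambda A)+e_\lambda\frac{\log n}{n}.
\]
We let $\hat\lambda$ be any minimizer of $BIC_\lambda$ over $[0,\lambda_{\max}]$, where $\lambda_{\max}\ge(\log n)/\sqrt n$.

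Let $S=\{(i,j):c_{ij}\ne0\}$, which includes the diagonal, and let $N$ be its complement. With $\Gamma=\Sigma\otimes\Sigma$, the irrepresentable constant of Ravikumar et al.\ (2011) is
\[
\rho(C)=\|\Gamma_{NS}(\Gamma_{SS})^{-1}\|_\infty,
\]
taken to be zero if $N$ is empty. For an array $z$ indexed by $S$, let $Hz$ be the matrix $U$ such that
\begin{equation}\label{ext}
U=z\ \text{ on }S,\qquad CUC=0\ \text{ on }N.
\end{equation}
It exists and is unique because $(C\otimes C)_{NN}$ is positive definite, and it is symmetric if $z$ is. When $H$ is applied to a full matrix, only the entries in $S$ are used. Since $\Delta=CUC$ is supported on $S$ and $U=\Sigma\Delta\Sigma$, we have $\Delta_S=(\Gamma_{SS})^{-1}z$ and $U_N=\Gamma_{NS}(\Gamma_{SS})^{-1}z$. Hence
\begin{equation}\label{rho}
\rho(C)=\max_{\|z\|\le1}\|(Hz)_N\|.
\end{equation}

We can also write $U_N=-\{(C\otimes C)_{NN}\}^{-1}(C\otimes C)_{NS}\,z$. Define $H^\circ$ by (\ref{ext}) with the same $S$ and another positive definite matrix $C^\circ$. If the eigenvalues of $C$ and $C^\circ$ lie in a fixed compact subset of $(0,\infty)$, this formula gives
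\begin{equation}\label{l2}
\|Hz\|_F,\ \|H^\circ z\|_F\le K\|z\|_F,\qquad
\|Hz-H^\circ z\|_F\le K\|C-C^\circ\|_2\|z\|_F,
\end{equation}
with $K$ independent of the dimension.

The first lemma shows that $H$ linearizes the fit on the true graph. Its proof follows the fixed point argument of Ravikumar et al.\ (2011).

\begin{lem}\label{lin}
Suppose that $\|C\|_\infty,\|\Sigma\|_\infty\le B$ and that each row of $C$ has at most $d$ nonzero entries. Put $\bar\rho=\max\{1,\rho(C)\}$. There is $K=K(B)$ with the following property. If $z$ is symmetric and $Kd\bar\rho^2\|z\|\le1$, then there is a unique positive definite $\Theta$ supported on $S$ with $\Theta^{-1}=\Sigma+z$ on $S$, and
\[
\|\Theta^{-1}-\Sigma-Hz\|\le Kd\bar\rho^3\|z\|^2,\qquad
\|\Theta-C\|\le K\|Hz\|+Kd\bar\rho^3\|z\|^2.
\]
\end{lem}

\begin{proof}
Let $\Delta$ be symmetric and supported on $S$, with $d\|\Delta\|\le1/(2B)$. Then $C+\Delta$ is positive definite, $\|(C+\Delta)^{-1}\|_\infty\le2B$, and
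\[
(C+\Delta)^{-1}=\Sigma-\Sigma\Delta\Sigma+r(\Delta),\qquad r(\Delta)=\Sigma\Delta\Sigma\Delta(C+\Delta)^{-1}.
\]
The inequality $\|XYZ'\|\le\|X\|_\infty\|Y\|\|Z\|_\infty$ gives $\|r(\Delta)\|\le2B^3d\|\Delta\|^2$.

Consider the ball of symmetric matrices supported on $S$ with $\|\Delta\|\le2B^2\bar\rho\|z\|$. If $K\ge8B^7$, the preceding bounds apply on this ball, and $\|r(\Delta)\|\le8B^7d\bar\rho^2\|z\|^2\le\|z\|$. The continuous map $\Delta\mapsto C\{Hr(\Delta)-Hz\}C$ therefore sends the ball into itself. By Brouwer's theorem it has a fixed point $\Delta$. The matrix $\Theta=C+\Delta$ satisfies
\[
\Theta^{-1}=\Sigma+Hz+r(\Delta)-Hr(\Delta),
\]
and $r(\Delta)-Hr(\Delta)$ vanishes on $S$. Both estimates follow. Uniqueness holds because any such $\Theta$ is a stationary point of the strictly convex function $-\log\det\Theta+\sum_S\theta_{ij}(\Sigma_{ij}+z_{ij})$ on the positive definite matrices supported on $S$.
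\end{proof}

\subsection{The Worst-Case Irrepresentable Constant}

The sequence $(m-1)\tau_*^{-m}$ increases up to $m=5$ and then decreases, because $5/4<\tau_*<4/3$. Its maximum is one. Thus for $\tau>\tau_*$ every denominator in (\ref{mu}) is positive and the maximum is attained. We begin with a maximum principle. Its complex form will be needed in Section 2.4.

\begin{lem}\label{maxp}
Let $P$ be a complex square matrix with $\|P\|_\infty\le\alpha<1$, and let $S$ be any set of index pairs, with complement $N$. If $(I-P)U(I-P)'$ vanishes on $N$, then
\begin{equation}\label{stair}
\|U_N\|\le\max_{m\ge2}\big\{m\alpha^{m-1}\|U_S\|+(m-1)\alpha^m\|U\|\big\}.
\end{equation}
If moreover $\alpha=1/\tau$ with $\tau>\tau_*$, then $\|U_N\|\le\mu(\tau)\|U_S\|$.
\end{lem}

\begin{proof}
Write $P_{kl}=\pi_{kl}\omega_{kl}$, where $\pi$ is a stochastic matrix and $|\omega_{kl}|\le\alpha$. In a nonzero row take $\pi_{kl}$ proportional to $|P_{kl}|$, and in a zero row take $\omega_{kl}=0$. Fix $(i,j)\in N$. Let $(i_a)_{a\ge0}$ and $(j_b)_{b\ge0}$ be independent Markov chains with transition matrix $\pi$, started at $i$ and $j$. Let $\xi_a$ and $\zeta_b$ be the products of $\omega$ along their first $a$ and $b$ steps. Define
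\begin{align*}
V(a,b)&=\xi_a\zeta_bU_{i_aj_b},\\
Y(a,b)&=V(a,b)-V(a+1,b)-V(a,b+1)+V(a+1,b+1).
\end{align*}
Since $|V(a,b)|\le\alpha^{a+b}\|U\|$, all sums below converge absolutely. Order the points of $\{0,1,\dots\}^2$ coordinatewise. Telescoping gives $\sum_{v\ge x}Y(v)=V(x)$ for every point $x$.

Call $(a,b)$ marked if $(i_a,j_b)\in S$. Let $\cR$ be the set of points $v$ for which no point $x\le v$ is marked. The event $(a,b)\in\cR$ is determined by $i_0,\dots,i_a,j_0,\dots,j_b$, and it implies that $(i_a,j_b)\in N$. Given these variables, the conditional mean of $Y(a,b)$ is
\[
\xi_a\zeta_b\{(I-P)U(I-P)'\}_{i_aj_b}.
\]
Therefore $E\sum_{v\in\cR}Y(v)=0$.

The minimal marked points form a finite antichain, possibly empty. List them as $x_r=(a_r,b_r)$, $1\le r\le m$, with $a_r$ strictly increasing and $b_r$ strictly decreasing. Put $y_r=(a_{r+1},b_r)$ for $r<m$. For any point $v$, the indices $r$ with $x_r\le v$ form an interval, and $y_r\le v$ exactly when both $r$ and $r+1$ belong to it. Hence
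\[
1\{v\in\cR\}=1-\sum_{r=1}^m1\{v\ge x_r\}+\sum_{r=1}^{m-1}1\{v\ge y_r\}.
\]
Multiplying by $Y(v)$, summing and taking expectations gives
\begin{equation}\label{rep}
U_{ij}=E\Big\{\sum_{r=1}^mV(x_r)-\sum_{r=1}^{m-1}V(y_r)\Big\}.
\end{equation}
Now $a_r\ge r-1$ and $b_r\ge m-r$. So $|V(x_r)|\le\alpha^{m-1}\|U_S\|$ and $|V(y_r)|\le\alpha^m\|U\|$. If $m=1$, then $|V(x_1)|\le\alpha\|U_S\|$, because the origin is not marked. If $m=0$, both sums are empty. This proves (\ref{stair}).

For the last assertion, first let $\tau_*<\tau\le1+\sqrt2$. Then $\mu(\tau)\ge2\tau/(\tau^2-1)\ge1$, so we may assume that $\|U\|=\|U_N\|$. Rearranging (\ref{stair}) at a maximizing $m$ gives the claim. Next let $\tau>1+\sqrt2$, and put $\beta_m=m\alpha^{m-1}+(m-1)\alpha^m$. Then $\beta_{m+1}\le2\alpha\beta_m\le\beta_m$ and $\beta_2=\mu(\tau)<1$. Thus $\|U_N\|\le\mu(\tau)\max(\|U_S\|,\|U_N\|)$, which again gives the claim.
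\end{proof}

The matching examples force the staircase in (\ref{rep}) to take its worst shape repeatedly. Take two disjoint complete rooted $b$-ary trees of depth $L$, with $q$ vertices in all. Let $C^\circ$ have unit diagonal, the entry $-t/b$ on every tree edge, and zeros elsewhere. Choose a set $T\subset\{0,\dots,L\}^2$ that does not contain $(0,0)$. A vertex of the first tree and a vertex of the second form a \emph{link} if their pair of depths lies in $T$. Let $s$ be a symmetric matrix with entries $\pm1$ on the links and zeros elsewhere, and set
\begin{equation}\label{trees}
C=C^\circ+\eps s,\qquad 0<\eps\le t/b.
\end{equation}
Then $C\in\cD(\tau)$ whenever $t(1+1/b)+\eps q\le1/\tau$. Let $S$ be the support of $C$, and let $f\in N$ be the pair of roots.

Since $C^\circ$ is block diagonal, $H^\circ$ acts separately on the four blocks defined by the two trees. Let $J(x,y)$ be the matrix indexed by $0,\dots,L$ with $x$ on the superdiagonal, $y$ on the subdiagonal and zeros elsewhere. Given values $\sigma$ on $T$, consider the system
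\begin{equation}\label{level}
u=\sigma\ \text{ on }T,\qquad \{I-J(x,y)\}\,u\,\{I-J(x,y)\}'=0\ \text{ off }T.
\end{equation}
On functions of depth, $I-C^\circ$ acts as $J(t,t/b)$. So a solution of (\ref{level}) with $(x,y)=(t,t/b)$ lifts to a solution of the equations defining an off-diagonal block of $H^\circ$. In particular the homogeneous system has only the zero solution, and (\ref{level}) is uniquely solvable. If $s$ is given by a function $\sigma$ of the two depths, then $(H^\circ s)_f=u(0,0)$.

For $y=0$ the system is triangular with unit diagonal. We solve it for
\begin{equation}\label{periodic}
L=km-1,\qquad T=\{(a,a'):a+a'\in\{m-1,2m-1,\dots,km-1\}\},
\end{equation}
where $m\ge2$, with the value $\sigma_j$ on the level $a+a'=jm-1$. Let $\phi$ vanish on $[km,\infty)$, be affine on each interval $[(j-1)m,jm]$, and satisfy $\phi(jm-1)=x^{jm-1}\sigma_j$. It is determined by the recursion
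\[
\phi((j-1)m)=m\,\phi(jm-1)-(m-1)\,\phi(jm).
\]
Put $u(a,a')=x^{-a-a'}\phi(a+a')$. The equation at a level $l$ outside $T$ becomes $\phi(l)-2\phi(l+1)+\phi(l+2)=0$, which holds. Points outside the square have level at least $km$, where $\phi$ vanishes, so the boundary causes no change. Thus $u$ solves (\ref{level}), and
\begin{equation}\label{directed}
u(0,0)=\sum_{j=1}^km(1-m)^{j-1}x^{jm-1}\sigma_j .
\end{equation}

\begin{lem}\label{example}
Let $\tau>1$ and $R<\mu(\tau)$. There is $C\in\cD(\tau)$ of the form (\ref{trees}) such that $(Hz)_f>R$ for every $z$ that equals $s$ on the links and has $\|z\|\le1$.
\end{lem}

\begin{proof}
We first choose $t<1/\tau$, $L$, $T$ and signs $\sigma$ so that $u(0,0)>R$ for $(x,y)=(t,0)$. If $\tau>1+\sqrt2$, take $L=1$ with $\sigma(0,1)=\sigma(1,0)=1$ and $\sigma(1,1)=-1$. Then $u(0,0)=2t+t^2$, which tends to $\mu(\tau)$ as $t\uparrow1/\tau$. Otherwise use (\ref{periodic}) with $\sigma_j=(-1)^{j-1}$, so that
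\[
u(0,0)=mt^{m-1}\sum_{j=0}^{k-1}\{(m-1)t^m\}^j.
\]
If $\tau>\tau_*$, the supremum over $k$ and $t<1/\tau$ is $m\tau/(\tau^m-m+1)$, and we take the best $m$. If $\tau\le\tau_*$, the supremum is infinite for $m=5$.

With these choices fixed, the solution of (\ref{level}) is continuous in $y$ at zero. Hence for large $b$ we have both $(H^\circ s)_f>R$ and $t(1+1/b)<1/\tau$. For $z$ as in the statement, the block structure gives $(H^\circ z)_f=(H^\circ s)_f$. By (\ref{l2}), $\|Hz-H^\circ z\|\le K\eps q^2$. It remains to take $\eps$ small.
\end{proof}

Together the two lemmas determine the worst case.

\begin{thm}\label{main}
For every $\tau>1$,
\[
\sup_{C\in\cD(\tau)}\rho(C)=\mu(\tau),
\]
and the supremum over matrices with unit diagonal is the same. Over those matrices, $\|(\Gamma_{SS})^{-1}\|_\infty$ is bounded if and only if $\tau>4^{1/5}$.
\end{thm}

\begin{proof}
Write $C=\diag(C)(I-P)$, so that $\|P\|_\infty\le1/\tau$. The matrices $CUC$ and $(I-P)U(I-P)'$ have the same zeros. The first assertion now follows from (\ref{rho}) and Lemmas \ref{maxp} and \ref{example}. With unit diagonal, $\|C\|_\infty\le2$ and $\|\Sigma\|_\infty\le\tau/(\tau-1)$. The relations $\Delta=CUC$ and $U=\Sigma\Delta\Sigma$ then show that $\|(\Gamma_{SS})^{-1}\|_\infty$ and $\max\{1,\rho(C)\}$ agree up to factors depending only on $\tau$.
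\end{proof}

\subsection{Consistency and Inconsistency of BIC}

We now translate Theorem \ref{main} into statements about selection. Let $\bar w$ be the array on $S$ that equals $w_{ij}\sign(c_{ij})$ on the edges and zero on the diagonal. We say that the weights are $R$-\emph{separated at level} $w_0>0$ if $w_{ij}\le w_0$ on the edges of $G_T$ and $w_{ij}\ge Rw_0$ on $N$. The next lemma is deterministic, and its constants do not depend on $p$.

\begin{lem}\label{recover}
Let $R>\mu(\tau)$, and let $C\in\cD(\tau)$ have diagonal entries in $[1/B,B]$. There are constants $K_1$ and $K$, depending only on $(\tau,R,B)$, with the following property. If the weights are $R$-separated at level $w_0$ and
\[
K_1\|A-\Sigma\|\le\lambda w_0\le\kappa/K_1,
\]
then $\hat C_\lambda$ exists, $G_\lambda=G_T$ and $\|\hat C_\lambda-C\|\le K\lambda w_0$.
\end{lem}

\begin{proof}
We have $d\kappa\le\|C\|_\infty\le2B$, $\|\Sigma\|_\infty\le B\tau/(\tau-1)$ and $\rho(C)\le\mu=\mu(\tau)$. Put $\Lambda=\lambda w_0$ and $z=A-\Sigma+\lambda\bar w$ on $S$. Then $\|z\|\le(1+1/K_1)\Lambda$ and $d\Lambda\le2B/K_1$. For large $K_1$, Lemma \ref{lin} provides $\Theta$ with $\|\Theta-C\|\le K\Lambda<\kappa$, where $K$ does not depend on $K_1$. So $\Theta$ has the support and signs of $C$, and the optimality conditions hold on $S$. On $N$,
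\[
|(\Theta^{-1}-A)_{ij}|\le\mu\|z\|+\|A-\Sigma\|+Kd\Lambda^2
\le\Lambda\Big(\mu+\frac{\mu+1+2BK}{K_1}\Big).
\]
For large $K_1$ this is at most $R\Lambda\le\lambda w_{ij}$. Hence (\ref{kkt}) holds and $\Theta=\hat C_\lambda$.
\end{proof}

For the rest of this subsection $C$ is fixed and $n\to\infty$. Define the deviance
\[
D(\Theta)=n\{-\log\det\Theta+\tr(\Theta A)-\log\det A-p\}.
\]
Then $nBIC_\lambda=D(\hat C_\lambda)+e_\lambda\log n$, up to a term free of $\lambda$. The function $D$ is convex and has minimum zero at $A^{-1}=C+O_p(n^{-1/2})$. Its Hessian is $n\,\Theta^{-1}\otimes\Theta^{-1}$. Hence, with probability tending to one,
\begin{equation}\label{dev}
D(\Theta)\ge K^{-1}n\min(1,\|\Theta-A^{-1}\|^2)\quad\text{for all positive definite }\Theta,
\end{equation}
and $D(\Theta)\le Kn\|\Theta-A^{-1}\|^2$ in a fixed neighborhood of $C$.

\begin{lem}\label{bicyes}
Let $C\in\cD(\tau)$ and $R>\mu(\tau)$. If the weights are $R$-separated at a fixed level with probability tending to one, then $\Pr(G_{\hat\lambda}=G_T)\to1$.
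\end{lem}

\begin{proof}
Take $\lambda_n=n^{-1/2}(\log n)^{1/4}$. By Lemma \ref{recover}, $\Pr(G_{\lambda_n}=G_T)\to1$ and $D(\hat C_{\lambda_n})=O_p(\sqrt{\log n})$. An estimate whose graph strictly contains $G_T$ has nonnegative deviance and pays at least $\log n$ more in penalty. By (\ref{dev}), every estimate that misses a true edge has deviance at least $n/K$. With probability tending to one, all these estimates have larger BIC than $\hat C_{\lambda_n}$.
\end{proof}

The converse adapts the symmetry argument used in regression by Zhao and Yu (2006).

\begin{lem}\label{bicno}
Suppose that the weights are fixed, finite and nonrandom, and that $|(H\bar w)_f|>w_f$ for some $f\in N$. Then $\limsup_n\Pr(G_{\hat\lambda}=G_T)\le1/2$.
\end{lem}

\begin{proof}
We treat $(H\bar w)_f>w_f$; the other sign is symmetric. Suppose that $G_{\hat\lambda}=G_T$. Comparison with $\lambda=0$ gives $D(\hat C_{\hat\lambda})\le p^2\log n$. Outside an event of vanishing probability, (\ref{dev}) then yields $\|\hat C_{\hat\lambda}-C\|\le K\sqrt{(\log n)/n}$. In particular the signs are correct.

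By (\ref{kkt}), $W=\hat C_{\hat\lambda}^{-1}$ equals $\Sigma+z$ on $S$, where $z=A-\Sigma+\hat\lambda\bar w$. Also $\|z\|\le\|W-\Sigma\|\le K\sqrt{(\log n)/n}$. Lemma \ref{lin} gives
\[
W_f-A_f=Z+\hat\lambda(H\bar w)_f+O\Big(\frac{\log n}{n}\Big),\qquad Z=\{H(A-\Sigma)\}_f-(A-\Sigma)_f.
\]
The left side is at most $\hat\lambda w_f$, so $Z\le K(\log n)/n$. Now $Z$ is a nonzero linear function of the symmetric matrix $A-\Sigma$, since $H$ uses only entries in $S$. Thus $\sqrt nZ$ has a centered nondegenerate normal limit, and $\Pr\{Z\le K(\log n)/n\}\to1/2$.
\end{proof}

For $0<\delta<1$, call a symmetric pilot $\delta$-\emph{accurate} if $\Pr(\|\tilde C-C\|\le\delta\kappa)\to1$. A consistent pilot is $\delta$-accurate for every $\delta$.

\begin{thm}\label{bic}
Let $\tau>1$ and $\gamma>0$, and put $\delta_*=1/\{1+\mu(\tau)^{1/\gamma}\}$, so that $\delta_*=0$ exactly when $\tau\le4^{1/5}$. The following hold with $C$ fixed and $n\to\infty$.
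\begin{enumerate}
\item[(a)] If $\delta<\delta_*$, the adaptive LASSO has $\Pr(G_{\hat\lambda}=G_T)\to1$ for every $C\in\cD(\tau)$ and every $\delta$-accurate pilot.
\item[(b)] If $\delta>\delta_*$, there are a matrix $C\in\cD(\tau)$ with unit diagonal and a $\delta$-accurate pilot for which $\limsup_n\Pr(G_{\hat\lambda}=G_T)\le1/2$.
\item[(c)] If $\tau>1+\sqrt2$, the ordinary LASSO has $\Pr(G_{\hat\lambda}=G_T)\to1$ for every $C\in\cD(\tau)$. If $\tau<1+\sqrt2$, it has $\limsup_n\Pr(G_{\hat\lambda}=G_T)\le1/2$ for some $C\in\cD(\tau)$ with unit diagonal.
\end{enumerate}
\end{thm}

\begin{proof}
Put $R=\{(1-\delta)/\delta\}^\gamma$ and $w_0=\{(1-\delta)\kappa\}^{-\gamma}$. On the event $\|\tilde C-C\|\le\delta\kappa$, the weights are $R$-separated at level $w_0$. In (a) we have $R>\mu(\tau)$, and Lemma \ref{bicyes} applies.

In (b) we have $R<\mu(\tau)$. Take $C$ from Lemma \ref{example}, for which $\kappa=\eps$. Form $\tilde C$ from $C$ by moving each edge entry toward zero by $\delta\eps$ and setting each entry in $N$ to $\delta\eps$. Then $\bar w/w_0$ equals $s$ on the links and has entries bounded by one. Hence $(H\bar w)_f>Rw_0=w_f$, and Lemma \ref{bicno} applies.

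Part (c) follows in the same way with $R=w_0=1$, since $\mu(\tau)<1$ for $\tau>1+\sqrt2$ and $\mu(\tau)>1$ for $\tau<1+\sqrt2$.
\end{proof}

\subsection{Sample Size of the Adaptive LASSO in Growing Dimension}

The pilot in Theorem \ref{bic}(b) was chosen to be unfavorable. We now show that $\tau_*$ is also a threshold for the usual pilot $A^{-1}$. Multiplying a pilot by a constant only relabels $\lambda$, so we use
\[
\tilde C=\frac{n-p+2}{n}A^{-1},\qquad n\ge p\ge2.
\]
For the lower bound, the irrepresentable constant must grow as a power of the dimension. This requires the branching number $b$ to stay fixed while the depth grows, which the continuity argument of Lemma \ref{example} does not allow.

We use instead the two-constants theorem (Ransford, 1995, Section 4.3), in the following form. For a nondegenerate closed interval $\mathcal I\subset(0,1)$, let $\omega\in(0,1)$ be its harmonic measure at zero in the unit disc slit along $\mathcal I$. If $g$ is holomorphic in a neighborhood of the closed unit disc, then
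\begin{equation}\label{twoconst}
|g(0)|\le\Big(\max_{\mathcal I}|g|\Big)^{\omega}\Big(\max_{|\zeta|\le1}|g(\zeta)|\Big)^{1-\omega}.
\end{equation}

\begin{lem}\label{poly}
Let $1<\tau<\tau_*$. There are $b\ge2$, $0<t_0<t_1$ with $t_1(1+1/b)<1/\tau$, and $\eta_0>0$ with the following property. For every large $k$, the construction (\ref{periodic}) with $m=5$ has $(H^\circ s)_f\ge q^{\eta_0}$ for some $t\in[t_0,t_1]$ and some signs $s$.
\end{lem}

\begin{proof}
Put $\alpha_*=1/\tau_*$ and fix $\alpha_*<t_0<t_1<1/\tau$. Let $h(x,y)$ be the value $u(0,0)$ in (\ref{level}) when $\sigma$ is one on the level $L=5k-1$ and zero on the other levels of $T$. By linearity, choosing the sign on each level to make its contribution nonnegative gives $(H^\circ s)_f\ge|h(t,t/b)|$.

Take $b$ large enough that $\beta=\alpha_*-3/b>1/2$, and define $g(\zeta)=h(\beta,\zeta/(b\beta))$. For complex $|\zeta|\le1$,
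\[
\|J(\beta,\zeta/(b\beta))\|_\infty\le\alpha_*-1/b.
\]
By Lemma \ref{maxp}, the system (\ref{level}) is then uniquely solvable and $|g(\zeta)|\le K_b$, where $K_b$ does not depend on $k$. So $g$ is a rational function with no pole in the closed unit disc. By (\ref{directed}),
\[
|g(0)|=5\cdot4^{k-1}\beta^L\ge(\beta/\alpha_*)^L.
\]

The substitution $u(a,a')=(\beta/t)^{a+a'}v(a,a')$ turns $J(t,t/b)$ into $J(\beta,t^2/(b\beta))$. Hence
\[
h(t,t/b)=(t/\beta)^Lg(t^2).
\]
Apply (\ref{twoconst}) with $\mathcal I=[t_0^2,t_1^2]$. For some $t\in[t_0,t_1]$ we obtain
\[
|h(t,t/b)|\ge K_b^{1-1/\omega}\Big\{\frac{t_0}{\alpha_*}\Big(\frac{\beta}{\alpha_*}\Big)^{1/\omega}\Big\}^L.
\]
The number $\omega$ does not depend on $b$, and $\beta\to\alpha_*$ as $b\to\infty$. Fix $b$ so large that the expression in braces exceeds one and $t_1(1+1/b)<1/\tau$. Since $q\le4b^L$, the lemma follows.
\end{proof}

We need two standard distributional facts. Suppose that the eigenvalues of $C$ lie in a fixed compact subset of $(0,\infty)$. First, for a nonrandom matrix $F$ and $0<x\le n$,
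\begin{equation}\label{conc}
\Pr\big\{|\tr F(A-\Sigma)|>K\|F\|_F\sqrt{x/n}\big\}\le4e^{-x}.
\end{equation}
Indeed, the trace is a weighted sum of independent centered $\chi^2$ variables. Lemma 1 of Laurent and Massart (2000) applies to the positive and the negative weights separately.

Second, for a set $I$ of two indices, $(n-p+2)(\tilde C_{II})^{-1}$ has the Wishart distribution with $n-p+2$ degrees of freedom and scale matrix $(C_{II})^{-1}$ (Muirhead, 1982, Theorem 3.2.11). We apply (\ref{conc}) to $A$ and to these $2\times2$ matrices, and take a union bound. If $n-p\ge K\log p$, then with probability at least $1-1/p$,
\begin{equation}\label{pilot}
\|A-\Sigma\|\le K\sqrt{\frac{\log p}{n}},\qquad \|\tilde C-C\|\le K\sqrt{\frac{\log p}{n-p+2}}.
\end{equation}

\begin{thm}\label{high}
Fix $\gamma>0$, and consider the adaptive LASSO with the inverse sample covariance as pilot.
\begin{enumerate}
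\item[(a)] Let $\tau>4^{1/5}$ and $B\ge1$. There is $K=K(\tau,\gamma,B)$ such that, for every $C\in\cD(\tau)$ with diagonal entries in $[1/B,B]$ and every $n\ge p+K\kappa^{-2}\log p$,
\[
\Pr(G_\lambda=G_T\text{ for some }\lambda\ge0)\ge1-1/p.
\]
\item[(b)] Let $1<\tau<4^{1/5}$. There are $\eta=\eta(\tau,\gamma)>0$, a sequence of matrices in $\cD(\tau)$ with unit diagonal, $p\to\infty$ and $p\le1/\kappa$, and sample sizes $n\ge\kappa^{-2-\eta}$, such that
\[
\Pr(G_\lambda=G_T\text{ for some }\lambda\ge0)\to0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
For (a), fix $\delta\in(0,\delta_*)$ and define $R$ and $w_0$ as in the proof of Theorem \ref{bic}. For large $K$, (\ref{pilot}) gives $\|\tilde C-C\|\le\delta\kappa$ and $K_1\|A-\Sigma\|\le\kappa/K_1$. Lemma \ref{recover} then applies with $\lambda w_0=\kappa/K_1$. We prove (b) in four steps.

\emph{Step 1: the models.} Take the trees of Lemma \ref{poly} and let $k\to\infty$. Let $M$ be the maximum of $(H^\circ s)_f$ over all signs $s$ on the links and all nonadjacent pairs $f$ with one vertex in each tree. From now on, $s$ and $f$ denote a maximizer. By Lemma \ref{poly} and (\ref{l2}),
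\[
q^{\eta_0}\le M\le Kq,\qquad \|H^\circ s\|=M.
\]
A linear function on a cube is maximized at a vertex. Together with the block structure and (\ref{l2}), this shows that for every symmetric $z$ with zero diagonal,
\begin{equation}\label{blocks}
\|H^\circ z\|\le M\max_{\text{links}}|z_{ij}|+Kq\max_{\text{tree edges}}|z_{ij}|.
\end{equation}
Fix exponents $1/(1+\gamma)<a_1<a_2<1/\gamma$, and set
\[
p=q+2,\qquad \eps=p^{-6-2/\gamma},\qquad \kappa=\eps M^{-a_1},\qquad \nu=\eps M^{-a_2},\qquad n=\lceil\nu^{-2}\rceil.
\]
Let $C$ be block diagonal with two blocks. The first is $C^\circ+\eps s$. The second is a $2\times2$ block with unit diagonal and the entry $\kappa$ at $e=(p-1,p)$. For large $k$, $C\in\cD(\tau)$, its smallest nonzero entry has size $\kappa\le1/p$, and $p=o(n)$. Moreover $n\kappa^2\ge M^{2(a_2-a_1)}$ is at least a positive power of $p$, while $1/\kappa$ is at most a power of $p$. Hence $n\ge\kappa^{-2-\eta}$ for some $\eta>0$. Below, $H$ and $H^\circ$ refer to the first block.

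\emph{Step 2: a likely event.} Put $\ell=\log p$ and $g=(1,p)$, a pair that joins the two blocks. With probability tending to one,
\begin{equation}\label{event}
\|A-\Sigma\|,\ \|\tilde C-C\|,\ \|H(A-\Sigma)\|\le\nu\ell,\qquad
|A_g|,\ |\tilde c_g|,\ |\tilde c_f|\ge\nu/\ell.
\end{equation}
The first two bounds follow from (\ref{pilot}). By (\ref{l2}), each entry of $H(A-\Sigma)$ has the form $\tr F(A-\Sigma)$ with $\|F\|_F\le K$, so (\ref{conc}) gives the third. For the lower bounds, $\sqrt nA_g/\sqrt{\Sigma_{11}\Sigma_{pp}}$ converges in law to $N(0,1)$. So do $\sqrt n\,\tilde c_g$ and $\sqrt n\,\tilde c_f$, by the Wishart representation with $C_{II}$ equal to the identity. Note also that $\nu\ell=o(\kappa)$.

We assume (\ref{event}) and $G_\lambda=G_T$, and derive a contradiction for large $k$. All estimates are uniform in $\lambda$ and in the sample.

\emph{Step 3: the range of $\lambda$.} The matrix $W=\hat C_\lambda^{-1}$ is block diagonal, so $W_g=0$. By (\ref{kkt}),
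\[
\lambda\ge|A_g||\tilde c_g|^\gamma\ge(\nu/\ell)^{1+\gamma}.
\]
In the $2\times2$ block, $W_e$ and $(\hat C_\lambda)_e$ have opposite signs. Hence (\ref{kkt}) gives $|A_e|=|W_e|+\lambda w_e$, and
\[
\lambda\le|A_e||\tilde c_e|^\gamma\le(2\kappa)^{1+\gamma}.
\]
With $\Lambda=\lambda\eps^{-\gamma}$, these two bounds become
\[
\nu M^{-a_2\gamma}\ell^{-1-\gamma}\le\Lambda\le K\eps M^{-a_1(1+\gamma)}.
\]
The choice of $a_1$ and $a_2$ therefore implies
\begin{equation}\label{window}
\nu\ell=o(M\Lambda),\qquad M\Lambda=o(\eps).
\end{equation}

\emph{Step 4: a violated optimality condition.} On the first block, $\lambda\bar w=\Lambda(s+r)$, where $r$ is $o(1)$ on the links, $O(\eps^\gamma)$ on the tree edges and zero on the diagonal. Since $q\eps^\gamma\to0$, (\ref{blocks}) gives $\|H^\circ r\|=o(M)$. By (\ref{l2}), $\|(H-H^\circ)(s+r)\|\le K\eps q^2=o(1)$. Let $z=A-\Sigma+\lambda\bar w$ on the support of this block. By (\ref{event}) and (\ref{window}),
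\[
\|Hz-\Lambda H^\circ s\|=o(M\Lambda).
\]

We apply Lemma \ref{lin} to the first block, with $d\le q$, $\bar\rho\le Kq$ and $\|z\|\le\eps$. Its hypothesis holds because $q^3\eps\to0$. Its remainder is $O(q^4\eps^2)=o(\nu)$, because $\nu\ge\eps(Kq)^{-1/\gamma}$. The resulting $\Theta$ differs entrywise from the first block of $C$ by $O(M\Lambda)=o(\eps)$, so it has the same signs. Thus $\Theta$ is the stationary point of the first-block part of $Q$, restricted to the true support. The first block of $\hat C_\lambda$ minimizes the same strictly convex function, so it equals $\Theta$. It follows that
\[
W_f-A_f=\{1+o(1)\}M\Lambda.
\]
On the other hand,
\[
\lambda w_f\le\Lambda(\eps\ell/\nu)^\gamma=\Lambda M^{a_2\gamma}\ell^\gamma=o(M\Lambda).
\]
This contradicts (\ref{kkt}).
\end{proof}

The term $p$ in part (a) is needed only to form $A^{-1}$. The term $\kappa^{-2}\log p$ has the order that any method requires, even to locate a single weak edge (Wang, Wainwright and Ramchandran, 2010). In part (b), all eigenvalues lie in $[1-1/\tau,1+1/\tau]$, and $n$ exceeds $p+\kappa^{-2}\log p$ by a factor that is a power of $p$. By (\ref{event}), thresholding the pilot at $\kappa/2$ already recovers $G_T$ with probability tending to one. The adaptive LASSO built from that pilot nevertheless fails under BIC, cross validation and every other tuning rule.

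\section{Examples}

Table 1 evaluates (\ref{mu}), together with the tolerance $\delta_*$ for the exponent $\gamma=1/2$ used by Gao et al.\ (2009).

\begin{table}[h]
\centering
\caption{Worst-case irrepresentable constant and pilot tolerance.}
\vspace{4pt}
\begin{tabular}{lcccccc}
\hline\hline
$\tau$ & $3$ & $1+\sqrt2$ & $2$ & $3/2$ & $4/3$ & $\le4^{1/5}$\\
\hline
$\mu(\tau)$ & $7/9$ & $1$ & $4/3$ & $36/11$ & $432/13$ & $\infty$\\
Extremal $m$ & $2$ & $2$ & $2$ & $3$ & $4$ & $5$\\
$\delta_*$ for $\gamma=1/2$ & $0.623$ & $0.5$ & $0.36$ & $0.085$ & $0.0009$ & $0$\\
\hline\hline
\end{tabular}
\end{table}

In each example below, $(1,2)$ is the only nonadjacent pair. With $C=\diag(C)(I-P)$, equation (\ref{ext}) gives $U_{12}=(PU+UP'-PUP')_{12}$, and the right side involves only entries in $S$. We take the LASSO weights $w_{ij}=1$.

\begin{itemize}
\item Example 1. Four variables suffice for the failure in Theorem \ref{bic}(c). Take a unit diagonal, $c_{13}=c_{24}=-t$, $c_{14}=c_{23}=\eps$, $c_{34}=-\eps$ and $c_{12}=0$. Then $(H\bar w)_{12}=2(t+\eps)+t^2+\eps^2$. If $\tau<1+\sqrt2$, this exceeds one for suitable positive $t$ and $\eps$ with $t+\eps\le1/\tau$.

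\item Example 2. In Model 3 of Gao et al.\ (2009), random points of the unit square are joined to their three nearest neighbors. The edge entries have random signs, and each diagonal entry is twice the absolute sum of the rest of its row. Suppose that points 3, 4 and 5 are close together, points 1 and 2 lie on opposite sides of them, and these five form a component. The component is complete except for the pair $(1,2)$. If its nine edge entries are positive, then whatever their sizes,
\[
(H\bar w)_{12}=-\frac12-\frac12-\sum_{k\ne l}\frac{c_{1k}c_{2l}}{c_{11}c_{22}}<-1,
\]
where $k$ and $l$ range over $\{3,4,5\}$. This configuration has positive probability. By Lemma \ref{bicno}, the LASSO with BIC is inconsistent on every realization that contains it.
\end{itemize}

By Theorem \ref{bic}, the adaptive LASSO with $\gamma=1/2$ and BIC is consistent on every realization of Model 3 whenever the pilot is $\delta$-accurate for some $\delta<0.36$. If the factor $2$ in that design is raised to $2.5$, the ordinary LASSO with BIC is consistent on every realization as well.

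\section{Conclusion}

We have computed the worst-case irrepresentable constant over diagonally dominant inverse covariance matrices and found two thresholds. For fixed models with $\tau>1+\sqrt2$, BIC is consistent without adaptive weights. Between $4^{1/5}$ and $1+\sqrt2$, a pilot of fixed relative accuracy suffices, and we have identified the critical accuracy. At and below $4^{1/5}$, no fixed accuracy serves the whole class. Strictly below $4^{1/5}$, the adaptive LASSO with the inverse sample covariance as pilot can also lose a polynomial factor in sample size.

We have not treated the boundary cases $\delta=\delta_*$ and $\tau=1+\sqrt2$ in Theorem \ref{bic}, or $\tau=4^{1/5}$ in Theorem \ref{high}. Theorem \ref{high}(a) asserts that a good tuning parameter exists, and does not assert that BIC finds it in growing dimension. Finally, the examples that reach $4^{1/5}$ have large degrees and edges of very different strengths. The corresponding threshold for graphs of bounded degree is not determined here.

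\section*{References}
\begin{description}\small

\item Adamaszek, M. (2014). Extremal problems related to Betti numbers of flag complexes. \emph{Discrete Applied Mathematics} \textbf{173}, 8--15.

\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association} \textbf{106}, 594--607.

\item Cairoli, R. and Walsh, J. B. (1978). R\'egions d'arr\^et, localisations et prolongements de martingales. \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} \textbf{44}, 279--306.

\item Fan, J., Feng, Y. and Wu, Y. (2009). Network exploration via the adaptive LASSO and SCAD penalties. \emph{Annals of Applied Statistics} \textbf{3}, 521--541.

\item Foygel, R. and Drton, M. (2010). Extended Bayesian information criteria for Gaussian graphical models. \emph{Advances in Neural Information Processing Systems} \textbf{23}, 604--612.

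\item Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} \textbf{9}, 432--441.

\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2009). Tuning parameter selection for penalized likelihood estimation of inverse covariance matrix. arXiv:0909.0934.

\item Gao, X., Pu, D. Q., Wu, Y. and Xu, H. (2012). Tuning parameter selection for penalized likelihood estimation of Gaussian graphical model. \emph{Statistica Sinica} \textbf{22}, 1123--1146.

\item Hein\"avaara, O., Lepp\"a-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

\item Huang, J., Ma, S. and Zhang, C.-H. (2008). Adaptive Lasso for sparse high-dimensional regression models. \emph{Statistica Sinica} \textbf{18}, 1603--1618.

\item Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. \emph{Advances in Neural Information Processing Systems} \textbf{33}. arXiv:1905.01282.

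\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} \textbf{28}, 1302--1338.

\item Li, H. and Gui, J. (2006). Gradient directed regularization for sparse Gaussian concentration graphs, with applications to inference of genetic networks. \emph{Biostatistics} \textbf{7}, 302--317.

\item Lian, H. (2009). Shrinkage tuning parameter selection in precision matrices estimation. arXiv:0909.1123.

\item Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Annals of Statistics} \textbf{45}, 2455--2482.

\item Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. \emph{Statistics and Probability Letters} \textbf{78}, 880--884.

\item Miller, E. and Sturmfels, B. (2005). \emph{Combinatorial Commutative Algebra}. New York: Springer.

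\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. New York: Wiley.

\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge: Cambridge University Press.

\item Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} \textbf{5}, 935--980.

\item Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic bounds on model selection for Gaussian Markov random fields. \emph{IEEE International Symposium on Information Theory}, 1373--1377.

\item Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} \textbf{94}, 19--35.

\item Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{Journal of Machine Learning Research} \textbf{7}, 2541--2563.

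\item Ziegler, G. M. (1991). Posets with maximal M\"obius function. \emph{Journal of Combinatorial Theory, Series A} \textbf{56}, 203--222.

\item Zou, H. (2006). The adaptive Lasso and its oracle properties. \emph{Journal of the American Statistical Association} \textbf{101}, 1418--1429.

\end{description}

\end{document}
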